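# Routing with Noisy Costs: Polynomial-Time Learning of the Optimal Linear Router for Any Fixed Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A router assigns each input to one of $k$ actions and must be learned from noisy costs. Suppose that the best action is given by a homogeneous linear rule and beats every other action by a gap $\gamma$ in expectation, while the costs are otherwise arbitrary. For Gaussian inputs and two actions, this is the problem of learning a halfspace with Massart noise, which is solvable in polynomial time. For three or more actions, the known general methods either take time $d^{\mathrm{poly}(k/\epsilon)}$ or do not converge to the optimal cost.

We give an algorithm that recovers the optimal router up to error $\epsilon$ in time $d^{\mathrm{poly}(k)\log(2/\gamma)}\epsilon^{-1-o(1)}$. This is polynomial for all fixed $k$ and $\gamma$, and nearly optimal in $\epsilon$. The result covers overlapping experts and instance-dependent partial labels. It also gives a polynomial-time contextual bandit algorithm with subpolynomial regret that needs no model of the costs. Finally, we prove statistical query lower bounds: the factor $\log(1/\gamma)$ in the exponent is necessary up to $\log\log(1/\gamma)$ already for three actions, and polynomial complexity is impossible under Tsybakov noise for five.

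## 1. Introduction

Many prediction systems choose, for each input, among several models, specialists or treatments. The cost of each choice can depend on the input in a complicated way even when the best choice follows a simple rule. Several choices may also succeed on the same input, so the data need not identify a single correct one.

Can the simple rule be learned without learning the costs? Can this be done efficiently? Mao et al. (2025) studied the statistical side of these questions for deferral to multiple experts. They designed surrogate losses and proved consistency bounds, including bounds under Massart and Tsybakov conditions on the costs. Those bounds involve the surrogate estimation error and a minimizability gap, so they do not by themselves give an efficient algorithm.

For *two actions* and Gaussian inputs, the computational side is well understood. Homogeneous halfspaces can be learned to optimal error in polynomial time under Massart noise (Awasthi et al., 2016; Diakonikolas et al., 2020) and under Tsybakov noise (Diakonikolas et al., 2021a).

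For *three or more actions*, much less is known, even when the costs come from a single noisy label. Polynomial regression reaches error $\mathrm{opt}+\epsilon$ in time $d^{\mathrm{poly}(k/\epsilon)}$. The faster algorithms of Diakonikolas et al. (2025a; 2026) guarantee at best $O(\mathrm{opt})+\epsilon$. Diakonikolas et al. (2025a) also proved a statistical query lower bound of $d^{\Omega(k)}$, both for random classification noise and for partial labels. This leaves every fixed $k\ge3$ undecided. Must the exponent of $d$ grow as $\epsilon\to0$?

We show that it need not. One step of our method resembles a mechanism of Mao et al. (2025). Their mean absolute error surrogate is linear in a vector of softmax weights, and scaling the scores turns it into the cost of a hard decision. We use a softmax over *inputs*, with weights proportional to $e^{b\cdot x}$. At a bounded scale of $b$, the weights concentrate where a single action is optimal, and the averaged costs then identify that action.

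In Section 3, we turn this observation into a semidefinite program whose solutions provide noise-free training examples. These give a learner of constant accuracy. In Section 4, we rescale the inputs to reach any accuracy, first in time polynomial in $1/\epsilon$ (Section 4.1) and then in nearly linear time (Section 4.2). Section 5 treats other forms of feedback, and Section 6 gives the lower bounds.

Table 1 compares the guarantees. Appendix A discusses earlier work and the techniques we borrow.

**Table 1: Guarantees for linear rules with Gaussian inputs.**

| Work | Actions | Feedback | Error | Time |
|---|---|---|---|---|
| Diakonikolas et al. (2020) | 2 | Massart labels | $\mathrm{opt}+\epsilon$ | $\mathrm{poly}(d,1/\gamma,1/\epsilon)$ |
| Polynomial regression | $k$ | Arbitrary labels | $\mathrm{opt}+\epsilon$ | $d^{\mathrm{poly}(k/\epsilon)}$ |
| Diakonikolas et al. (2025a) | $k$ | Random label noise | $O(\mathrm{opt})+\epsilon$ | $\mathrm{poly}(d)\,\epsilon^{-\mathrm{poly}(k)}$ |
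| Diakonikolas et al. (2026) | 3 | Arbitrary labels | $O(\mathrm{opt})+\epsilon$ | $\mathrm{poly}(d,1/\epsilon)$ |
| Diakonikolas et al. (2026) | $k$ | Arbitrary labels | $\tilde O(k^{3/2}\sqrt{\mathrm{opt}})+\epsilon$ | $\mathrm{poly}(d,k,1/\epsilon)$ |
| Theorem 4.3 | $k$ | Any costs with gap $\gamma$ | $\mathrm{opt}+\epsilon$ | $d^{\mathrm{poly}(k)\log(2/\gamma)}\epsilon^{-1-o(1)}$ |

## 2. Preliminaries

**Routing.** Let $d,k\ge2$. The learner receives independent pairs $(x,c)\in\mathbb R^d\times[0,1]^k$, where $x\sim N=N(0,I_d)$ and $c_j$ is the cost of action $j$. Write $m_j(x)=\mathbb E[c_j\mid x]$. A router $h\colon\mathbb R^d\to[k]$ has expected cost $\mathcal E(h)=\mathbb E[c_{h(x)}]$.

**Definition 2.1.** A measurable router $f$ is *conic* if there are a set $J\subseteq[k]$ containing its range and unit vectors $n_{ij}=-n_{ji}$, for distinct $i,j\in J$, such that
$$f(x)=i\quad\Longrightarrow\quad n_{ij}\cdot x\ge0\ \text{ for all } j\in J\setminus\{i\}.$$
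The vectors $n_{ij}$ are its *normals*. There are fewer than $k^2$ of them.

Every linear router $x\mapsto\arg\max_j w_j\cdot x$, with ties going to the smallest index, is conic: discard repeated weight vectors and normalize $w_i-w_j$. So is every tree of homogeneous linear tests whose leaves carry distinct actions, such as a cascade or a classifier–rejector pair. We assume no margin and no lower bound on how often an action is optimal.

**Definition 2.2.** The distribution has *gap* $\gamma\in(0,1]$ with respect to $f$ if, for almost every $x$,
$$m_j(x)-m_{f(x)}(x)\ge\gamma\qquad\text{for all } j\ne f(x).$$

This is Massart's condition for costs. In Sections 3–5, it holds for an unknown conic $f$ and a known $\gamma$. It implies that $f$ is the Bayes router and that
$$\gamma\,\mathbb P[h\ne f]\le\mathcal E(h)-\mathcal E(f)\le\mathbb P[h\ne f].\tag{1}$$

**Cells.** For $i\in J$, let $O_i=\{x: n_{ij}\cdot x>0\text{ for all }j\in J\setminus\{i\}\}$. These open cones are disjoint, and $f=i$ on $O_i$. A *boundary point* is a point that lies in no $O_i$. A point $x$ that is orthogonal to no normal lies in $O_{f(x)}$. A point $a$ is *$\varphi$-deep for $i$* if $|a|\le1$ and $n_{ij}\cdot a\ge\varphi$ for all $j\in J\setminus\{i\}$.

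**Conventions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(N)$. Unmarked expectations over $x$ are under $N$. Each $\mathrm{poly}(k)$ is a universal polynomial. Running time counts real arithmetic operations, with singular value decompositions treated as exact. We use Gaussian hypercontractivity (Janson, 1997): a polynomial $Q$ of degree at most $s$ satisfies $\|Q\|_p\le(p-1)^{s/2}\|Q\|_2$ for $p\ge2$. In particular,
$$\|Q^2\|_2\le3^s\|Q\|_2^2,\qquad\|Q^2\|_4\le7^s\|Q\|_2^2.\tag{2}$$

## 3. Learning to Constant Accuracy

Fix $\varphi\in(0,1)$. In this section, we separate the $\varphi$-deep points of different cells. Set
$$\ell=\log\frac{4k^2}{\gamma},\quad\beta=10^{-7}\varphi^2,\quad r=\Big\lceil\frac{4\cdot10^6k^6\ell}{\beta^4}\Big\rceil,\quad T=\sqrt r,\quad s=\lceil100\beta r\rceil,\quad\tau=e^{-r}.$$

### 3.1. Scaling a Softmax over Inputs

Let $\mathcal P$ be the set of sums $P$ of squares of polynomials of degree at most $r$ with $\mathbb E P=1$. Define
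$$\bar P(x)=\mathbb E_{Z\sim N}\,P\big((x+Z)/\sqrt2\big).$$
Let $\omega$ be the distribution with density $\bar P$ relative to $N$, and let $\mu_P$ be its mean. Equivalently, $\omega$ is the law of $(X+Z)/\sqrt2$, where $X$ has density $P$ relative to $N$ and $Z\sim N$ is independent of $X$.

For $b\in\mathbb R^d$, let $\omega_b$ be the distribution proportional to $e^{b\cdot x}\omega(dx)$. The vector $(\omega_b(O_i))_{i\in J}$ is the softmax of the scores $\log\int_{O_i}e^{b\cdot x}d\omega$. We first show that a bounded change of $b$ makes this softmax nearly hard. The bound depends neither on $d$ nor on the shapes of the cells.

**Lemma 3.1.** *For every $P\in\mathcal P$ and $b_0\in\mathbb R^d$, there are $b$ and $i\in J$ with $|b-b_0|\le8k^3\sqrt\ell$ and $\omega_b(O_i)\ge1-\gamma/4$.*

The proof is in Appendix B.2.

### 3.2. Noise-Free Examples

By Lemma 3.1, an action that stays nearly cheapest under all moderate tilts must own the cells on which those tilts concentrate. To test all tilts at once, we replace $e^{b\cdot x}$ by the square of an arbitrary polynomial. Define
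$$G_j(P)=\min_{l\in[k]}\ \min_{\deg Q\le s,\ \|Q\|_2=1}\ \mathbb E\big[(m_l-m_j)\,\bar P\,Q^2\big].$$
This function is concave in $P$ and can be estimated from data.

**Lemma 3.2.** *If $P\in\mathcal P$ and $G_j(P)\ge-4\tau$, then $j\in J$ and $n_{ji}\cdot\mu_P\ge\beta T/16$ for all $i\in J\setminus\{j\}$.*

**Lemma 3.3.** *If $a$ is $\varphi$-deep for $j$, then some $P\in\mathcal P$ satisfies $G_j(P)\ge-\tau$ and $|\mu_P-Ta/100|\le\tau$.*

The proofs are in Appendices B.3 and B.4. Thus every feasible $P$ supplies a correctly labeled point $\mu_P$ with a margin, and every deep point is available in this way, up to scale and a small error. The noisy problem has become a realizable one, which the Perceptron solves.

**Theorem 3.4.** *There is an algorithm that uses $d^{O(r)}/\delta$ samples and time and returns vectors $u_{ij}=-u_{ji}$, for distinct $i,j\in[k]$, with the following property with probability at least $1-\delta$. For all distinct $i,j\in J$, every $a$ that is $\varphi$-deep for $i$ satisfies $u_{ij}\cdot a>0$.*

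The proof is in Appendix B.5.

## 4. Learning to Arbitrary Accuracy

The exponent $r$ grows polynomially in $1/\varphi$. We therefore keep $\varphi$ fixed and change the distribution instead.

Let $A$ be an invertible matrix of operator norm at most one. Accept a sample with probability $\exp\big((|x|^2-|A^{-1}x|^2)/2\big)$, and output $(A^{-1}x,c)$. Acceptance has probability $|\det A|$, and the transformed input is again standard Gaussian. The new distribution has gap $\gamma$ with respect to $f_A(y)=f(Ay)$, which is conic with normals $A^\top n/|A^\top n|$. We call it the *instance at $A$*.

### 4.1. Polynomial Dependence on the Accuracy

A thin cell has no deep points, so Theorem 3.4 says nothing about it. However, near any boundary point, at least one of the separating hyperplanes is detected.

**Lemma 4.1.** *Let $\eta=1/(12k)$ and $\varphi=\eta/(160k^6)$. Let $V$ be the span of vectors $u_{ij}$ with the property in Theorem 3.4. For every unit boundary point $z$, some normal $n$ satisfies $|n\cdot z|\le\eta$ and $\mathrm{dist}(n,V)\le\eta$.*

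Contracting the Gaussian along an approximation of $n$ magnifies the neighborhood of $z$. We do not know $z$, so we try every direction in a net of $V$. The size of this net depends only on $k$, and logarithmically many contractions suffice.

**Theorem 4.2.** *For $\epsilon,\delta\in(0,1/2]$, there is an algorithm with sample size and running time*
$$d^{\mathrm{poly}(k)\log(2/\gamma)}\,\epsilon^{-\mathrm{poly}(k)}\log^{O(1)}(2/\delta)$$
*that returns a function $h$ of the signs of at most $k^2$ linear forms such that, with probability at least $1-\delta$, $\mathbb P[h\ne f]\le\epsilon$.*

The proofs are in Appendices C.1 and C.2.

### 4.2. Nearly Linear Dependence on the Accuracy

Since the cells are convex, a mistake far from the hyperplanes of $h$ forces mistakes on half of a ball. An accurate $h$ is therefore almost never wrong outside a few thin slabs. Recursing inside the slabs gives our main result.

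**Theorem 4.3.** *For $\epsilon,\delta\in(0,1/2]$, let*
$$M(\epsilon,\delta)=d^{\mathrm{poly}(k)\log(2/\gamma)}\exp\Big(\mathrm{poly}(k)\sqrt{\log(2/\epsilon)}\Big)\log^{O(1)}(2/\delta).$$
*There is an algorithm with sample size and running time at most $M(\epsilon,\delta)/\epsilon$ that, with probability at least $1-\delta$, returns a router $h$ satisfying*
$$\mathcal E(h)-\mathcal E(f)\le\mathbb P[h\ne f]\le\epsilon.$$
*It reads at most $M(\epsilon,\delta)$ cost vectors, and it decides whether to read $c$ as soon as it sees $x$.*

The proof is in Appendix C.3. The output is a decision tree and need not itself be a linear router. Even two noise-free actions require $\Omega(1/\epsilon)$ samples (Balcan & Long, 2013), so the dependence on $\epsilon$ is optimal up to a factor $\epsilon^{-o(1)}$.

## 5. Other Forms of Feedback

**Noisy labels.** With $c_j=1_{y\ne j}$, Theorem 4.3 applies whenever $f(x)$ is the most likely label by a margin $\gamma$. The noise may depend on $x$, and the label may be wrong most of the time. Random classification noise with separation $\gamma$ is a special case, even when the noise matrix is unknown and singular.

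**Partial labels.** Suppose the learner sees a set $S\ni f(x)$ with $\mathbb P[j\in S\mid x]\le1-\gamma$ for $j\ne f(x)$. This is the small ambiguity condition (Cour et al., 2011; Liu & Dietterich, 2014). The costs $c_j=1_{j\notin S}$ have gap $\gamma$, so Theorem 4.3 applies. Taking $S$ to be the set of correct experts gives realizable deferral with overlapping experts.

**Bandit feedback.** In each of $H$ independent rounds, the learner sees $x$, picks an action, and observes only that action's cost. Regret is measured against $f$.

**Corollary 5.1.** *For $H\ge2$, there is a bandit algorithm with expected regret at most*
$$d^{\mathrm{poly}(k)\log(2/\gamma)}\exp\big(\mathrm{poly}(k)\sqrt{\log H}\big).$$
*For fixed $k$ and $\gamma$, it runs in time polynomial in $d$ and $H$.*

The proof is in Appendix C.4.

## 6. Lower Bounds under Weaker Noise Assumptions

With two actions, the complexity is polynomial in $1/\gamma$. This fails with three. A statistical query (SQ) algorithm with tolerance $\tau_0$ accesses the data only through expectations of $[-1,1]$-valued functions, each returned with error at most $\tau_0$. In this section, $r\ge1$ is a free integer and
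$$\gamma_r=\tfrac1{20}(48r^2)^{-(2r+1)}.$$

**Theorem 6.1.** *Let $d$ be sufficiently large and $r\le d^{1/3}$. Consider noisy labels with gap $\gamma_r$ with respect to a linear router $f$ with three actions. Any SQ algorithm with tolerance $d^{-r/8}$ that achieves $\mathbb P[h\ne f]\le1/5$ with probability $2/3$ makes $e^{\Omega(\sqrt d)}$ queries.*

Since $r=\Theta\big(\log(1/\gamma_r)/\log\log(1/\gamma_r)\big)$, this nearly matches the exponent in Theorem 4.3.

The Tsybakov condition with exponent $\alpha\in(0,1)$ and constant one requires $\mathbb P[\gamma(x)\le t]\le t^{\alpha/(1-\alpha)}$ for all $t>0$, where $\gamma(x)=\min_{j\ne f(x)}m_j(x)-m_{f(x)}(x)$.

**Corollary 6.2.** *Fix $\alpha\in(0,1)$, and let $d$ and $r$ be as above. Consider linear routers on $\mathbb R^{d+2}$ with five actions under this condition. Any SQ algorithm with tolerance $2d^{-r/8}$ that achieves excess cost $\epsilon=\gamma_r^{1/(1-\alpha)}/40$ with probability $2/3$ makes $e^{\Omega(\sqrt d)}$ queries.*

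As $r$ is arbitrary, no $\alpha<1$ admits SQ complexity polynomial in $d$ and $1/\epsilon$. Both proofs are in Appendix D.

## 7. Future Work

The polynomial in $k$ in our exponent has degree above sixty, and the algorithm is not practical. It would be useful to bring this exponent closer to the lower bound $\Omega(k)$. The proofs also rely on Gaussian inputs, and the log-concave case remains open. Homogeneity cannot simply be dropped: with intercepts, even two actions have superpolynomial SQ complexity under Massart noise (Diakonikolas et al., 2022).

## 8. Conclusion

With Gaussian inputs and a constant cost gap, the optimal linear router over any fixed number of actions can be learned in polynomial time, whatever the form of the costs. Scaling a softmax over inputs reduces the problem to a realizable one, and convexity of the cells carries constant accuracy to arbitrary accuracy. For SQ algorithms, the constant gap cannot be replaced by a Tsybakov condition.

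## A. Related work

**Results.** The closest work is that of Diakonikolas et al. (2025a; 2026). Their agnostic algorithms tolerate adversarial labels, which ours does not, but they do not converge to the optimal error. The polynomial regression bound in Table 1 builds on Kalai et al. (2008) and is quoted from Diakonikolas et al. (2025a).

Loss correction (Patrini et al., 2017) requires an invertible noise matrix that does not depend on $x$. Without assumptions on the inputs, three classes with random classification noise and constant separation are already SQ-hard (Diakonikolas et al., 2025b). For partial labels, Liu & Dietterich (2014) bound the sample complexity of empirical risk minimization. Efficient contextual bandit algorithms typically assume an optimization oracle (Dudík et al., 2011) or a model of the rewards (Goldenshluger & Zeevi, 2013).

**Techniques.** From Mao et al. (2025) we take the cost formulation, and Section 3.1 resembles their pairing of a softmax-linear loss with scaling. The scaling argument goes back to Long & Servedio (2013). Our proofs do not invoke the theorems of either paper.

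Reweighting by squared polynomials found through semidefinite programming, and approximating exponential weights by polynomials, were used to refute candidate halfspaces by Diakonikolas et al. (2021a; 2022). Here one polynomial describes a candidate example and a second ranges over tests of it. Concentrating a measure by a random tilt is familiar from stochastic localization (Eldan, 2013).

Alternating a constant-accuracy learner with localization follows Awasthi et al. (2016; 2017). The Gaussian rejection step is from Diakonikolas et al. (2018). The lower bounds use the hidden-subspace and duality methods of Diakonikolas et al. (2017; 2021b).

## B. Learning to constant accuracy: proofs

The parameters of Section 3 satisfy
$$2\le\ell\le\beta r,\qquad s\le101\beta r\le r,\qquad 8k^3\sqrt\ell\le\beta^2T/250,\qquad\beta^2r\ge10^6.$$

### B.1. Auxiliary lemmas

**Lemma B.1.** *Consider at most $k^2$ pairs $(n,B_n)$, where $n$ is a unit vector and the measurable set $B_n$ meets every line parallel to $n$ in a set of length at most $w$. Then every closed ball of radius $2k^3w$ contains a point outside all the $B_n$.*

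*Proof.* Add $k^2wZ$ to the center, where $Z$ is standard Gaussian on the span of the vectors $n$. Conditioning on the part of $Z$ orthogonal to $n$ shows that the resulting point lies in $B_n$ with probability at most $1/(k^2\sqrt{2\pi})$. Markov's inequality gives $\mathbb P[|Z|>2k]\le1/4$. These probabilities sum to less than one. ∎

**Lemma B.2.** *For $P\in\mathcal P$, let $\Lambda(b)=\log\mathbb E_\omega e^{b\cdot x}$. Then $\Lambda(b)-|b|^2/4$ is convex, and $|\nabla\Lambda(b)|\le7T$ for $|b|\le T/2$. In particular, $|\mu_P|=|\nabla\Lambda(0)|\le7T$.*

*Proof.* The first claim follows from $\Lambda(b)=|b|^2/4+\log\mathbb E e^{b\cdot X/\sqrt2}$.

The map $P\mapsto\bar P$ contracts every $L^p$ norm, so (2) gives $\|\bar P\|_2\le3^r$. By the Cauchy–Schwarz inequality, $\Lambda(b)\le r\log3+|b|^2\le2.1r$ for $|b|\le T$. For $|b|\le T/2$, convexity and $\Lambda(0)=0$ give $\Lambda(b)\ge-\Lambda(-b)\ge-1.05r$. Hence, for every unit vector $v$,
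$$v\cdot\nabla\Lambda(b)\le\frac{\Lambda(b+Tv/2)-\Lambda(b)}{T/2}\le7T.\qquad∎$$

**Lemma B.3.** *Let $Q_t(y)=\sum_{i\le t}(y/2)^i/i!$. For every $C\ge1$, $|e^y-Q_t(y)^2|\le C^{-t}(e^{Cy}+e^{-Cy})$.*

*Proof.* The coefficient of $y^i$ in $Q_t^2$ equals $1/i!$ for $i\le t$ and lies in $[0,1/i!]$ otherwise. The difference is therefore at most $\sum_{i>t}|y|^i/i!\le C^{-t}e^{C|y|}$. ∎

### B.2. Proof of Lemma 3.1

The distribution $\omega$ has a positive density. For a normal $n$, let $B_n$ be the set of $b$ for which both $\omega_b(n\cdot x>0)$ and $\omega_b(n\cdot x<0)$ exceed $e^{-\ell}$. Along a line $b+tn$, put
$$\lambda(t)=\Lambda(b+tn),\qquad\theta(t)=\log\frac{\omega_{b+tn}(n\cdot x>0)}{\omega_{b+tn}(n\cdot x<0)}.$$
With expectations under $\omega_{b+tn}$,
$$\theta'(t)=\mathbb E[n\cdot x\mid n\cdot x>0]-\mathbb E[n\cdot x\mid n\cdot x<0]\ge|\mathbb E[n\cdot x]|=|\lambda'(t)|.$$

By Lemma B.2, $\lambda''\ge1/2$, so $|\lambda'(t)|+|\lambda'(t+D/2)|\ge D/4$ for every $D>0$. The integral of $|\lambda'|$ over an interval of length $D$ is thus at least $D^2/8$. On $B_n$ we have $|\theta|<\ell$. Two points of $B_n$ on the line are therefore at distance at most $4\sqrt\ell$.

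Lemma B.1 now gives a point $b$ within $8k^3\sqrt\ell$ of $b_0$ and outside every $B_n$. For this $b$, each hyperplane has an open side of $\omega_b$-mass at least $1-e^{-\ell}$. The intersection of these sides has mass at least $1-k^2e^{-\ell}=1-\gamma/4$, and it lies in a single $O_i$. ∎

### B.3. Proof of Lemma 3.2

*Step 1: action $j$ is nearly cheapest under every moderate tilt.* Let $|b|\le2\beta T$, $g=m_l-m_j$ and $Q(x)=Q_s(b\cdot x)$. Then $\|Q\|_2^2\le\mathbb Ee^{|b\cdot x|}\le2e^{2\beta r}$. Lemma B.2 gives $|\Lambda(b)|\le14\beta r$ and $|\Lambda(\pm2b)|\le28\beta r$. Using the hypothesis, $|g|\le1$, and Lemma B.3 with $C=2$,
$$\mathbb E_{\omega_b}g\ge-e^{14\beta r}\big(8\tau e^{2\beta r}+2^{1-s}e^{28\beta r}\big)\ge-10e^{-27\beta r}>-\gamma/2.\tag{3}$$

*Step 2: the tilts concentrate on $O_j$.* Let $|b_0|\le\beta T$. Lemma 3.1 gives $b$ and $l\in J$ with $|b-b_0|\le\beta^2T/250$ and $\omega_b(O_l)\ge1-\gamma/4$. If $l\ne j$, the gap condition gives
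$$\mathbb E_{\omega_b}[m_l-m_j]\le-\gamma(1-\gamma/4)+\gamma/4\le-\gamma/2,$$
which contradicts (3). Hence $l=j$, and in particular $j\in J$.

*Step 3: the mean has a margin.* Let $n=n_{ji}$, and apply Step 2 with $b_0=-\beta Tn$. Put $\lambda(t)=\Lambda(b+tn)$. Since $\omega_b(n\cdot x>0)\ge1/2$, we have $\lambda(t)-\lambda(0)\ge-\log2$ for $t\ge0$. Since $\lambda''\ge1/2$,
$$\lambda(\beta T)-\lambda(0)\ge2\big(\lambda(\beta T/2)-\lambda(0)\big)+\frac{\beta^2r}8\ge\frac{\beta^2r}8-2\log2.$$
Replacing $b$ by $b_0$ changes each term on the left by at most $7T|b-b_0|$. By convexity of $\Lambda$,
$$\beta T\,n\cdot\mu_P\ge\Lambda(0)-\Lambda(b_0)\ge\Big(\frac18-\frac{14}{250}\Big)\beta^2r-2\log2\ge\frac{\beta^2r}{16}.\qquad∎$$

### B.4. Proof of Lemma 3.3

Let $e_\mu(x)=e^{\mu\cdot x-|\mu|^2/2}$, the density of $N(\mu,I)$ relative to $N$. Take $\mu=Ta/100$ and $\nu=\sqrt2\mu$, so that $\overline{e_\nu}=e_\mu$ and $|\nu|^2\le r/5000$. Let
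$$P_0(x)=e^{-|\nu|^2/2}Q_r(\nu\cdot x)^2.$$
Lemma B.3 with $C=e^4$ gives
$$\|\bar P_0-e_\mu\|_2\le\|P_0-e_\nu\|_2\le2e^{-4r}\exp(e^8|\nu|^2)\le2e^{-3r}.\tag{4}$$
Thus $\kappa=\mathbb EP_0$ is within $2e^{-3r}$ of one, and $P=P_0/\kappa\in\mathcal P$. Testing (4) against unit linear forms gives $|\kappa\mu_P-\mu|\le2e^{-3r}$. Hence $|\mu_P-\mu|\le2e^{-3r}(1+7T)\le\tau$.

Now fix $l\ne j$ and a polynomial $Q$ of degree at most $s$ with $\|Q\|_2=1$. The function $g=m_l-m_j$ is at least $\gamma$ almost everywhere on $O_j$, and at least $-1$ elsewhere. Under $N(\mu,I)$, the complement of $O_j$ has mass at most $ke^{-\varphi^2r/20000}=ke^{-500\beta r}$. The Cauchy–Schwarz inequality and (2), applied under $N(\mu,I)$, give
$$\mathbb E[g\,e_\mu Q^2]\ge\big(\gamma-2\cdot3^s\sqrt k\,e^{-250\beta r}\big)\,\mathbb E[e_\mu Q^2]\ge0,$$
because $3^s\le e^{111\beta r}$ and $\beta r\ge\ell$. By (4) and (2),
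$$\mathbb E[g\bar PQ^2]\ge-2e^{-3r}3^s/\kappa\ge-\tau.\qquad∎$$

### B.5. Proof of Theorem 3.4

*Estimation.* Estimate the orthonormal Hermite coefficients of each $m_j$ up to degree $4r$ by sample means. Each summand has variance at most one. By Markov's inequality, $k(d+1)^{4r}e^{12r}/\delta$ samples bring all $k$ truncated expansions within $L^2$ distance $e^{-6r}$ of the true ones, with probability at least $1-\delta$. We work on this event.

Define $\hat G_j$ like $G_j$, using the estimates. The polynomial $\bar PQ^2$ has degree at most $4r$, and (2) gives $\|\bar PQ^2\|_2\le\|\bar P\|_4\|Q^2\|_4\le49^r$. Hence
$$|\hat G_j(P)-G_j(P)|\le2e^{-6r}49^r\le\tau\qquad\text{for all }P\in\mathcal P.$$

*Finding examples.* Put $z_P=\mu_P/(7T)$, so that $|z_P|\le1$. Given $j$ and a vector $u$, maximize
$$F(P)=\min\{\hat G_j(P)/\tau+2,\ 1-u\cdot z_P\}$$
over $\mathcal P$, up to additive error one.

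This is a semidefinite program. Indeed, $\mathcal P=\{\psi^\top X\psi: X\succeq0,\ \mathrm{tr}X=1\}$, where $\psi$ lists the Hermite polynomials of degree at most $r$. The vector $z_P$ is linear in $X$, and $\hat G_j$ is a minimum of least eigenvalues of matrices linear in $X$. The ellipsoid method solves the program in time $d^{O(r)}$.

Call the returned $P$ a *violator* for $(j,u)$ if $F(P)\ge-1$. A violator satisfies $G_j(P)\ge-4\tau$ and $u\cdot z_P\le2$. If the returned $P$ is not a violator, then $F<0$ on $\mathcal P$. In that case, every $P$ with $G_j(P)\ge-\tau$ has $u\cdot z_P>1$.

*Perceptron.* For each pair $i<j$, start from $u=0$ and repeat the following step. If a violator for $(i,u)$ is returned, add $z_P$ to $u$. Otherwise, if a violator for $(j,-u)$ is returned, subtract $z_P$ from $u$. Otherwise, stop. Stop also if the number of updates exceeds $5(112/\beta)^2$. Set $u_{ij}=u=-u_{ji}$.

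Suppose $i,j\in J$. By Lemma 3.2, each update raises $n_{ij}\cdot u$ by at least $\beta/112$. It raises $|u|^2$ by at most $5$. After $t$ updates, therefore, $t\beta/112\le\sqrt{5t}$ (Novikoff, 1962). So the cap is never exceeded, and $|u|\le560/\beta\le1/\tau$.

Let $a$ be $\varphi$-deep for $i$, and take $P$ from Lemma 3.3. At termination,
$$u\cdot a/700\ge u\cdot z_P-|u|\tau>0.$$
The same argument applies to $j$ and $-u$. ∎

## C. Learning to arbitrary accuracy: proofs

### C.1. Proof of Lemma 4.1

Put $\varphi_1=\eta/(4k^3)$ and $\varphi_2=\varphi_1/(8k^3)=5\varphi$. Lemma B.1, applied to slabs, gives a point $a$ with $|a-z|\le\eta$ and $|n'\cdot a|\ge\varphi_1$ for every normal $n'$. Let $i=f(a)$. Since $z\notin O_i$, some $n=n_{ij}$ has $n\cdot z\le0$. As $n\cdot a>0$, it follows that $|n\cdot z|\le\eta$ and $n\cdot a\le\eta$.

Suppose that $\mathrm{dist}(n,V)>\eta$. Then some unit vector $v\perp V$ has $n\cdot v>\eta$, so $a'=a-2v$ satisfies $n\cdot a'<-\eta$. Lemma B.1 gives $p$ with $|p|\le\varphi_1/2$ and $|n'\cdot(a'+p)|\ge\varphi_2$ for every normal $n'$.

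Since $n\cdot(a'+p)<0$, the action $l=f(a'+p)$ differs from $i$. The point $(a+p)/5$ is $\varphi$-deep for $i$, and $(a'+p)/5$ is $\varphi$-deep for $l$. Therefore
$$u_{il}\cdot(a+p)>0>u_{il}\cdot(a'+p).$$
This contradicts $a-a'\perp V$. ∎

### C.2. Proof of Theorem 4.2

Let $q$ be the least integer such that $\xi=2^{-q/4}\le\gamma\epsilon/(6k^3)$.

*The search tree.* Build a tree of matrices, with root $I$ and depth $k^2q$. At a node $A$, run Theorem 3.4 on fresh samples from the instance at $A$, with $\varphi$ as in Lemma 4.1. Take an $\eta$-net, of size $k^{O(k^2)}$, of the unit sphere of the resulting space $V$. For each $v$ in the net, create the child $AS_v$, where $S_v=I-vv^\top/2$.

The tree has $(2/(\gamma\epsilon))^{\mathrm{poly}(k)}$ nodes, and every acceptance probability is at least $2^{-k^2q}=\xi^{4k^2}$. Within the stated budget, we can thus make all calls succeed together with probability at least $1/2$. Assume for now that they do.

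For a node $A$ at depth $k^2q$, let $E_A$ be the span of its left singular vectors with singular value at most $\xi$. All singular values are at most one, and their product is $\xi^{4k^2}$. Hence $\dim E_A\le4k^2$. Let $\mathcal L$ be the union of $\xi$-nets of the unit spheres of these spaces. It has size $(2/(\gamma\epsilon))^{\mathrm{poly}(k)}$. Call a normal of $f$ *found* if it is within $3\xi$ of $\mathcal L$.

*Claim: for every unit boundary point $z$ of $f$, some found normal $n$ has $|n\cdot z|\le\xi$.*

We construct a path from the root. At a node $A$, the vector $y=A^{-1}z$ is a boundary point of $f_A$. By Lemma 4.1, there are a normal $n$ of $f$ and a net vector $v$ such that
$$\Big|v-\frac{A^\top n}{|A^\top n|}\Big|\le3\eta,\qquad|v\cdot y|\le4\eta|y|.$$
Select $n$ and move to $AS_v$. This step has three effects:

- For the selected normal, $|S_vA^\top n|^2=|A^\top n|^2-\frac34(v\cdot A^\top n)^2\le\frac12|A^\top n|^2$.
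- For every other normal $n'$, the quantity $|A^\top n'|$ does not increase.
- $|S_v^{-1}y|^2=|y|^2+3(v\cdot y)^2\le(1+48\eta^2)|y|^2$.

In $k^2q$ steps, some normal $n$ is selected at least $q$ times. At the last node, therefore,
$$|A^\top n|\le2^{-q/2}=\xi^2,\qquad|y|\le e^{24\eta^2k^2q}=e^{q/6}\le1/\xi.$$
So $|n\cdot z|=|A^\top n\cdot y|\le\xi$. Also, $\mathrm{dist}(n,E_A)\le|A^\top n|/\xi\le\xi$, so $n$ is found. This proves the claim.

*A good hypothesis.* Let $\mathcal G$ consist of the $[k]$-valued functions of the signs of at most $k^2$ forms $v\cdot x$ with $v\in\mathcal L$. If no normal is found, the disjoint open sets $O_i$ cover the connected set $\mathbb R^d\setminus\{0\}$. Then $f$ agrees almost everywhere with a constant, which belongs to $\mathcal G$.

Otherwise, let $\Pi$ be the orthogonal projection onto the span of all normals. For a choice of signs $(\sigma_n)$ on the found normals, let
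$$\Omega_\sigma=\{x:\sigma_n\,n\cdot x>\xi|\Pi x|\text{ for every found }n\}.$$
This set is convex. It contains no boundary point $x$, since $\Pi x/|\Pi x|$ would then contradict the claim. Being connected, it lies in a single $O_i$.

Choose $\hat n\in\mathcal L$ within $3\xi$ of each found $n$. Let $h_0(x)$ be the value of $f$ on $\Omega_\sigma$, where $\sigma_n=\mathrm{sign}(\hat n\cdot x)$. If that set is empty, use any fixed value. Then $h_0\in\mathcal G$. It errs only if, for some found $n$, one of the following holds:

- The signs of $n\cdot x$ and $\hat n\cdot x$ differ. This has probability at most $3\xi/2$.
- $|n\cdot x|\le\xi|\Pi x|$. Then $|n\cdot x|\le2\xi|x'|$, where $x'=\Pi x-(n\cdot x)n$ is independent of $n\cdot x$ and $\mathbb E|x'|\le k$. This has probability at most $2k\xi$.

Thus $\mathbb P[h_0\ne f]\le3k^3\xi\le\gamma\epsilon/2$.

*Selection.* Repeat the construction $\lceil\log_2(2/\delta)\rceil$ times, and let $\mathcal G'$ be the union of the resulting classes. With probability at least $1-\delta/2$, it contains such an $h_0$.

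Minimize the empirical cost over $\mathcal G'$ on $O(\log(|\mathcal G'|/\delta)/(\gamma\epsilon)^2)$ fresh samples. To do so, enumerate the tuples of vectors and choose the cheapest action for each sign pattern. Since $\log|\mathcal G|\le k^2\log(1+|\mathcal L|)+2^{k^2}\log k$, this fits the budget.

By Hoeffding's inequality, with probability at least $1-\delta/2$, all empirical costs are within $\gamma\epsilon/4$ of their means. The minimizer then has excess cost at most $\gamma\epsilon$, and (1) completes the proof. ∎

### C.3. Proof of Theorem 4.3

Put $L=\log(2/\epsilon)$ and
$$t=\lceil\sqrt L\rceil,\qquad\sigma=\frac{e^{-\sqrt L}}{4k^2},\qquad\rho=2\sqrt{k^2+L+1},\qquad\epsilon_0=\frac1{16}\Big(\frac{\sigma}{2k\rho}\Big)^{2k^2}.$$

*Claim: let $f$ be conic, and let $h$ be a function of the signs of $v\cdot y$ for at most $k^2$ unit vectors $v$. If $\mathbb P[h\ne f]\le\epsilon_0$, then*
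$$\mathbb P\big[h(y)\ne f(y)\text{ and }|v\cdot y|>\sigma\text{ for all }v\big]\le\epsilon/4.\tag{5}$$

Let $\Pi$ project onto a subspace $W$, of dimension $D\in[1,2k^2]$, that contains the normals and the vectors $v$. Suppose $y$ belongs to the event in (5) and $|\Pi y|\le\rho$. Write $i=f(y)$ and $j=h(y)$. Let $B$ be the ball in $W$ with center $\Pi y/\rho$ and radius $\sigma/\rho$. Then $h=j$ on $\Pi^{-1}B$.

If $j\notin J$, then $h$ errs on all of $\Pi^{-1}B$. If $j\in J$, then $n_{ij}\cdot y\ge0$. So $n_{ij}\cdot y'>0$ for at least half of the points $y'\in B$, and $f\ne j$ on their preimage.

The ball $B$ lies within distance $2$ of the origin and contains a cube of side $2\sigma/(\rho\sqrt D)$. In both cases, therefore,
$$\mathbb P[h\ne f]\ge\frac{e^{-2}}{2}\Big(\frac{2\sigma}{\rho\sqrt{2\pi D}}\Big)^D>\epsilon_0,$$
a contradiction. So the event in (5) implies $|\Pi y|>\rho$, which has probability at most $2^{D/2}e^{-\rho^2/4}\le\epsilon/4$. This proves the claim.

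*The algorithm.* Build a tree with root $I$ and depth $t$. At each node $A$ of depth less than $t$, run Theorem 4.2 on the instance at $A$, with accuracy $\epsilon_0$ and failure probability $\delta/(2k^{2t})$. Let $h_A$ be the result. For each of its at most $k^2$ unit vectors $v$, create the child $A(I-(1-\sigma)vv^\top)$.

To route $x$, start at the root. At a node $A$ of depth less than $t$, compute $y=A^{-1}x$. If $|v\cdot y|>\sigma$ for all vectors $v$ of $h_A$, output $h_A(y)$. Otherwise, move to the child of the first $v$ with $|v\cdot y|\le\sigma$. At depth $t$, output any action.

*Error.* Each move divides $v\cdot y$ by $\sigma$ and leaves the orthogonal part of $y$ unchanged. It thus increases $|y|^2$ by at most one. If $x$ reaches a node $A$ of depth $i$, then $|A^{-1}x|^2\le|x|^2+i$. Since $\det A=\sigma^i$, a change of variables gives, for every measurable set $Y$,
$$\mathbb P[x\text{ reaches }A,\ A^{-1}x\in Y]\le\sigma^ie^{i/2}N(Y)\le(2\sigma)^iN(Y).$$
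There are at most $k^{2i}$ nodes at depth $i$, and $2k^2\sigma=e^{-\sqrt L}/2$. When all calls succeed, applying (5) to each $f_A$ gives
$$\mathbb P[h\ne f]\le\frac\epsilon4\sum_{i<t}(2k^2\sigma)^i+(2k^2\sigma)^t\le\frac\epsilon2+e^{-L}=\epsilon.$$

*Complexity.* There are at most $k^{2t}$ calls, and $\log(1/\epsilon_0)\le\mathrm{poly}(k)\sqrt L$. Together, the calls use at most $M(\epsilon,\delta)$ accepted samples and time. Only the costs of accepted samples are read, and the acceptance rule does not look at $c$.

Every acceptance probability is at least $\sigma^{t-1}\ge(\epsilon/2)(4k^2)^{-\sqrt L}$. After enlarging the polynomials in $M$, a Chernoff bound shows that $M/\epsilon$ draws and operations supply all the calls, with probability at least $1-\delta/2$. ∎

### C.4. Proof of Corollary 5.1

Playing a uniformly random action $a$ reveals the vector $(c_j1_{a=j})_{j\in[k]}$, which has gap $\gamma/k$ with respect to $f$. Let $M$ be the integer ceiling of $M(1/(2H),1/H)$ for this gap.

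Divide the rounds into epochs $i=1,2,\dots$ of length $M2^i$. There are at most $\lceil\log_2H\rceil$ epochs. In epoch $i$, run Theorem 4.3 with $\epsilon=2^{-i}$ and $\delta=1/H$. When it asks for a cost vector, play uniformly at random. Otherwise, follow the router from the previous epoch, or any router if $i=1$.

In each epoch, the expected number of rounds whose action differs from $f(x)$ is at most
$$M+M2^i\cdot2^{-(i-1)}+H\delta=3M+1.$$
The expected regret is therefore $O(M\log H)$, which has the stated form. The running time follows from Theorem 4.3. ∎

## D. Lower bounds: proofs

### D.1. Proof of Theorem 6.1

*A planar instance.* Write $\gamma=\gamma_r$, $\theta=1/(10r)$ and $W=[-\theta,\theta]$. On $\mathbb R^2$, with polar angle $\vartheta\in[-\pi,\pi)$, let $f_0$ be the linear router with scores $(y_2,\,-y_2,\,y_1\tan\theta)$. Up to a null set, it equals $3$ on $W$, $1$ for $\vartheta>\theta$, and $2$ for $\vartheta<-\theta$.

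Let $R$ be a trigonometric polynomial of degree at most $r$, and put $\Delta=2\theta/(2r+1)$. Interpolate $e^{\mathrm ir\vartheta}R(\vartheta)$, a polynomial of degree at most $2r$ in $e^{\mathrm i\vartheta}$, at the angles $\vartheta_0+j\Delta$ for $0\le j\le2r$. On the unit circle, each Lagrange basis polynomial has modulus at most $(\pi/\Delta)^{2r}$. Averaging over $\vartheta_0\in[-\theta,-\theta+\Delta]$ and using $\pi/\Delta\le48r^2$ gives
$$\gamma\int_{-\pi}^\pi|R|\le2\gamma(\pi/\Delta)^{2r+1}\int_W|R|\le\frac1{10}\int_W|R|.$$

Thus the functional $R\mapsto\int\gamma\,\mathrm{sign}(\vartheta)R$ has norm at most $1/10$ on a subspace of $L^1(W)$. By the Hahn–Banach theorem, it is represented by a function $\chi$ supported on $W$ with $|\chi|\le1/10$. The function $g=\gamma\,\mathrm{sign}(\vartheta)-\chi$ is then orthogonal to every such $R$.

Let $\Pi_r$ be the Fourier projection onto degree at most $r$. Then $|\Pi_r1_W|\le(2r+1)\theta/\pi<1/10$. Define the label probabilities
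$$p_3=\frac15+\frac{1_W-\Pi_r1_W}2,\qquad p_1=\frac{1-p_3+g}2,\qquad p_2=\frac{1-p_3-g}2.$$
On $W$, we have $p_3\in[0.65,0.75]$ and $p_1,p_2\in[0.025,0.275]$. Off $W$, we have $p_3\in[0.15,0.25]$, $p_1-p_2=\gamma\,\mathrm{sign}(\vartheta)$ and $\max(p_1,p_2)\ge3/8$. So $p$ is a probability vector, and it has gap $\gamma$ with respect to $f_0$.

Let $p^0=(2/5,2/5,1/5)$ and $F=p-p^0$. Then $|F|\le1$ and $\Pi_rF=0$. A polynomial of degree at most $r$ restricts to a trigonometric polynomial of degree at most $r$ on each centered circle. Hence $F$ is orthogonal to all such polynomials under $N(0,I_2)$.

*Hiding the plane.* Put $\nu=d^{-1/4}$. For two independent, uniformly random $2\times d$ matrices $U,U'$ with orthonormal rows, each entry of $U'U^\top$ exceeds $\nu/2$ in absolute value with probability at most $2e^{-\sqrt d/8}$. For large $d$, there is therefore a family of $\lfloor e^{\sqrt d/20}\rfloor$ such matrices with $\|U'U^\top\|_{\mathrm{op}}\le\nu$ for all distinct pairs.

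Instance $U$ draws the label from $p(Ux)$ and has target $f_U(x)=f_0(Ux)$. Let $F_U(x)=F(Ux)$. For distinct $U,U'$, rotate the two planes so that $U'U^\top$ is diagonal, and expand in Hermite polynomials. Only degrees above $r$ occur, so
$$|\langle F_U,F_{U'}\rangle|\le\nu^{r+1}\qquad\text{in }L^2(N;\mathbb R^3).$$

*Queries.* Answer every query as if the label were drawn from $p^0$ independently of $x$. View a query as a function $\psi\in L^2(N;\mathbb R^3)$, so that $\|\psi\|^2\le3$. On instance $U$, the answer is off by $\langle\psi,F_U\rangle$.

Let $\tau_0=d^{-r/8}$, so that $\tau_0^2=\nu^r$. If $K$ instances have $\langle\psi,F_U\rangle>\tau_0$, then the Cauchy–Schwarz inequality gives
$$K^2\tau_0^2\le3(K+K^2\nu^{r+1})\le3K+K^2\tau_0^2/2.$$
Counting both signs, each answer is invalid for at most $12d^{r/4}=e^{o(\sqrt d)}$ instances. After at most $e^{\sqrt d/40}$ queries, all answers remain valid for a $1-o(1)$ fraction of the family.

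Two distinct targets disagree whenever the second coordinates of $Ux$ and $U'x$ have opposite signs and neither point lies in the wedge $W$. This has probability at least $1/2-\nu-2\theta/\pi>2/5$. So the output is within $1/5$ of at most one target. Averaging over $U$ and over the randomness of the algorithm gives success probability $o(1)$. ∎

### D.2. Proof of Corollary 6.2

We keep the notation of Appendix D.1. Add two coordinates $x'=(x'_1,x'_2)$, and let $\rho=\gamma^{\alpha/(1-\alpha)}/4$. The wedge $W'=\{|x'_2|<x'_1\tan(\pi\rho)\}$ has mass $\rho$.

Define a linear router $f'_U$ as follows. Actions $4$ and $5$ have scores $x'_2$ and $-x'_2$. Each action $j\le3$ has score $x'_1\tan(\pi\rho)$ plus $\lambda$ times its score in $f_U$. Outside a set $B_U$ whose mass tends to zero as $\lambda\downarrow0$, this router equals $f_U$ on $W'$, and equals $4$ or $5$ according to the sign of $x'_2$ off $W'$. Choose $\lambda$ so that this mass is at most $\min(\rho/20,\tau_0/2)$.

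Draw the label from $p(Ux)$ on $W'\setminus B_U$, and set it equal to $f'_U$ elsewhere. The gap is at least $\gamma$ almost everywhere, and it equals one outside a set of mass at most $\rho$. So the Tsybakov condition holds.

Answer queries as if the label were drawn from $p^0$ on $W'$ and given by the sign of $x'_2$ off $W'$. The error is at most $\rho|\langle\bar\psi,F_U\rangle|+\tau_0$, where $\bar\psi$ is the query restricted to the first three labels and averaged over $x'\in W'$. The count in Appendix D.1 therefore applies with tolerance $2\tau_0$.

By (1), excess cost $\epsilon=\gamma\rho/10$ implies disagreement at most $\rho/10$ with the target. Distinct targets disagree on mass more than $2\rho/5-\rho/10=3\rho/10$. The output thus succeeds for at most one instance, and the conclusion follows as before. ∎
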